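# The Cycles of the Learned Permutation: Locality of Minimum-Cost Derangements

Claude

*Autonomous unpublished manuscript*

### Abstract

The conditional independence test of Doran et al. (2014) rearranges a sample by the fixed-point-free permutation that moves the conditioning variable least. We ask what the cycles of this permutation look like. We consider $n$ points with a density bounded above and below on a cube of any dimension $D\ge2$, under the Euclidean distance or the RKHS distance of a Gaussian kernel. We prove that (1) the cycle lengths have a limiting distribution that depends only on $D$ and has exponential tails, while the longest cycle has order $\log n$; (2) the permutation is exponentially local, and with high probability can be computed exactly in near-linear time; and (3) its distortion obeys a central limit theorem with error $O(n^{-1/2})$.

## 1 INTRODUCTION

To test whether $X\perp\!\!\!\perp Y\mid Z$, Doran et al. (2014) replace a sample $(x_i,y_i,z_i)_{i\le n}$ by $(x_i,y_{\pi(i)},z_i)_{i\le n}$, where $\pi$ attains

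$$F_n=\min_{\pi:\ \pi(i)\ne i\ \forall i}\ \sum_{i=1}^n d(z_i,z_{\pi(i)}).\tag{1}$$

They point out that the permuted observations are not quite independent. The cycles of $\pi$ describe this dependence: given the $z_i$, observations on different cycles are independent, while those on one cycle are linked in a ring.

It is known that an optimal permutation needs only 2-cycles and odd cycles (Eppstein, 2017). This leaves open whether the odd cycles are short or contain a large part of the sample. Moreover, Equation 1 is a global optimization problem. A new point can take the partner of a second point, which takes the partner of a third, and so on across the sample. When $\pi$ is restricted to 2-cycles, long cascades of this kind are unavoidable.

We show that for Equation 1 the length of a cascade has an exponential tail in every dimension $D\ge 2$. The reason is that a cascade can end in a triangle, and each nondegenerate step offers a constant chance of doing so. From this estimate we obtain the cycle structure of $\pi$, a local algorithm for computing it, and the fluctuations of $F_n$.

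## 2 DESCRIPTION OF THE PERMUTATION

We work under the following conditions.

**Assumption 1.** The points $z_1,\dots,z_n$ are i.i.d. on $[0,1]^D$, $D\ge2$, with a density $p$ bounded away from zero and infinity. The distance is $d(z,z')=\psi(|z-z'|)$. Here $\psi$ is concave and $C^1$ on $[0,\infty)$, real-analytic on $(0,\infty)$, and satisfies $\psi(0)=0$ and $\psi'>0$.

Such a $d$ is a metric. The Euclidean distance is one example. Another is the RKHS distance of the Gaussian kernel with fixed bandwidth, $\psi(t)=(2-2e^{-t^2/2\sigma^2})^{1/2}$. Indeed, with $u=t^2/2\sigma^2$, the function $\sigma^2\psi'(t)^2=ue^{-u}/(e^u-1)$ decreases from $1$.

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line.

### 2.1 COVERS AND PACKINGS

Reversing a cycle does not change the cost. We therefore identify a derangement of a finite set $S$ with its *cover*, the multigraph with one edge $\{z,\pi(z)\}$ for each $z$. A 2-cycle is a doubled edge. Let $F(S)$ be the minimum cost.

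A *packing* is a function $r:S\to\mathbb R$ with $r_z+r_{z'}\le d(z,z')$ for $z\ne z'$. When $r\ge0$, it describes nonoverlapping balls. A pair is *tight* if equality holds. Every cover costs at least $2\sum_z r_z$, so **a cover consisting of tight edges is optimal**.

**Definition 1.** *A finite configuration of distinct points is generic if $\sum_e m_e\,d(e)\ne0$ for every nonzero integer weighting $m$ of its pairs whose sum at each point is zero.*

Subsets of generic sets are generic, and a generic set has a unique optimal cover. Our samples are almost surely generic (Lemma 1).

**Proposition 1.** *Let $T=S\cup\{o\}$ be generic, with $o\notin S$ and $|S|\ge2$. There is a packing $r$ of $T$, nonnegative on $S$, that is tight on the optimal covers of both $S$ and $T$.*

*In the union of these covers, ignoring multiplicities, the component of $o$ is a path $o=v_0,v_1,\dots,v_L$ together with one edge $v_Lv_s$, where $L-s\ge2$ is even. The covers agree outside this component.*

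*Proof.* Consider the assignment problem on $T$ in which $o$ may also be assigned to itself, at cost $F(T)-F(S)$. Both covers give optimal assignments, in either orientation. Optimal dual variables satisfy $\alpha_z+\beta_{z'}\le d(z,z')$ for $z\ne z'$, with equality on all these assignments. Take $r=(\alpha+\beta)/2$.

If $z$ is tight with two distinct points $z',z''$, then

$$2r_z\ge d(z,z')+d(z,z'')-d(z',z'')\ge0.\tag{2}$$

Hence a point $z\in S$ with $r_z<0$ lies in a 2-cycle $zz'$ common to both covers. Every other point $y$ then has $r_y\le d(y,z')-r_{z'}\le d(y,z)$. So we may replace $(r_z,r_{z'})$ by $(0,d(z,z'))$. Repeating this makes $r\ge0$ on $S$.

By genericity, the incidence vectors of the tight edges are linearly independent. The component of $o$ thus has at most one cycle, and such a cycle is odd. It has no leaf other than possibly $o$, since another leaf would belong to a common 2-cycle, which is a component by itself. This forces the stated shape. On the remaining points both covers are optimal, so they agree. □

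We call this component the *lollipop* of $o$, and $R=\max_i|v_i-o|$ its *reach*. We fix the direction around its cycle using the labels of the points.

Because the cycle is odd, tightness determines $r$ on the lollipop. Also, $F(T)-F(S)=2r_o$. Since $r_o=d(o,v_1)-r_{v_1}$ and $0\le r_{v_1}\le d(v_1,v_2)$,

$$|F(T)-F(S)|\le2\psi(R).\tag{3}$$

### 2.2 INSERTING A POINT

**Theorem 1.** *Insert any fixed point $o\in[0,1]^D$ into the sample. For all $t\ge0$,*

$$\Pr(L\ge t)+\Pr(R\ge tn^{-1/D})\le Ce^{-ct}.$$

The proof is in Section 4. The idea is to cut a long lollipop at $v_j$ and put a small triangle in the vacated ball. We position the triangle so that the radius of $v_{j-1}$ stays exactly the same. The old packing then certifies optimality everywhere else, however close to a tie the rest of the problem may be. This operation changes probabilities by a bounded factor and can be undone in boundedly many ways. Thus passing through a step is at most a constant times as likely as stopping there.

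Odd cycles are essential. Suppose only 2-cycles are allowed, and one point is moved from $o$ to $o'$. The symmetric difference of the old and new matchings has odd degree exactly at $o$ and $o'$, so it contains a path joining them. For Equation 1, the changes are confined to two small lollipops.

### 2.3 CYCLE LENGTHS

**Theorem 2.** *Under Assumption 1:*

*(a) The cycle through $z_1$ has length at least $k$ with probability at most $Ce^{-ck}$.*

*(b) The fraction of points on $k$-cycles converges in probability to $q_k$, where $(q_k)$ is a probability distribution depending only on $D$. For $k=2$ and for odd $k\ge3$, we have $e^{-Ck}\le q_k\le Ce^{-ck}$. Otherwise $q_k=0$.*

*(c) With probability tending to one, the longest cycle has length between $c\log n$ and $C\log n$.*

In particular, given the $z_i$, the permuted sample splits into independent blocks, the largest of size $\Theta(\log n)$. Since each odd cycle can be reversed, Equation 1 has $2^{(\sum_{k\ge3}q_k/k+o(1))n}$ solutions with high probability.

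### 2.4 COMPUTATION AND DISTORTION

**Theorem 3.** *Insert any fixed point $o$ into the sample, and solve Equation 1 using only the points within sup-distance $tn^{-1/D}$ of $o$. With probability at least $1-Ce^{-ct}$, the cycle through $o$ is the same as in the full solution.*

This suggests the following procedure.

> **Algorithm 1** Local computation of the permutation
>
> **Require:** points $z_1,\dots,z_n$, constant $K$
>
> **For each** $i$, in parallel:
> 1. Collect the points within sup-distance $Kn^{-1/D}\log n$ of $z_i$.
> 2. Solve Equation 1 on them by the Hungarian method.
> 3. Orient the cycle through $i$ from its smallest label toward the smaller neighboring label, and read off $\pi(i)$.

Fix $\lambda>0$ and take $K$ large. By Theorem 3 and a Chernoff bound, with probability $1-O(n^{-\lambda})$ all cycles are correct and all windows contain $O(\log^Dn)$ points. Using a grid to find the windows, Algorithm 1 then returns an exact optimum in $O(n\log^{3D}n)$ arithmetic operations.

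The consistency theorem of Doran et al. (2014) assumes that $F_n/n\to0$ in probability. We can describe the fluctuations of this quantity.

**Theorem 4.** *For all large $n$, we have $cn^{1-2/D}\le\operatorname{Var}F_n\le Cn^{1-2/D}$. The Kolmogorov distance between $(F_n-\mathrm EF_n)/\sqrt{\operatorname{Var}F_n}$ and the standard normal law is at most $Cn^{-1/2}$.*

## 3 RELATED WORK

The closest work on Equation 1 itself is that of Eppstein (2017). He develops the duality between covers and ball packings, including the averaging of dual variables and the radii of odd cycles used in Section 2.1. He also gives an $O(n^{2-1/D})$ algorithm for Euclidean input. Algorithm 1 improves this exponent for random input, though not in the worst case. Ghosh et al. (2026) use the same optimization problem in a two-sample test, and note that cycles of different sizes occur. Lucibello et al. (2018) study the version with independent edge weights by the replica method.

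Locality has been studied for related problems with independent weights. Krishnan and Ray (2024) prove uniqueness and a central limit theorem for monomer–dimer ground states on $\mathbb Z^D$, by modifying weights along alternating paths. For maximum weight matchings with exponential weights, Lam and Sen (2025) prove exponential correlation decay on locally tree-like graphs of bounded degree, and polynomial decay on graphs of maximum degree three. We share with Krishnan and Ray the idea of local modification, which also appears in van den Berg and Kesten (1993). In our setting the weights cannot be modified separately, since moving one point changes all its distances.

Laws of large numbers for Euclidean optimization problems are classical (Yukich, 1998). Recent central limit theorems cover the assignment problem with independent costs (Mordant, 2026) and quadratic transport on the torus in dimension at least five (Feng, 2026). We know of no earlier tail bound for the cycles, locality theorem, or central limit theorem for Equation 1.

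For Theorem 4, we use a general normal approximation bound of Lachièze-Rey, Schulte, and Yukich (2019). Our lower bounds use shielded configurations in the manner of Avram and Bertsimas (1993).

## 4 PROOFS

Multiply all coordinates by $n^{1/D}$, and replace $\psi(t)$ by $n^{1/D}\psi(n^{-1/D}t)/\psi'(0)$. This does not change optimal covers. We prove Theorem 1 in a slightly more general *standard setting*, with parameters $\kappa,\eta\in(0,1)$:

- $W$ is an axis-parallel box with all sides at least $1$.
- $T$ consists of $n\ge2$ i.i.d. *random* points, whose density on $W$ satisfies $\kappa\le np\le1/\kappa$, and at most three distinct *fixed* points of $W$. One fixed point is $o$, and $S=T\setminus\{o\}$.
- $\psi$ is as in Assumption 1, with $\psi'\le1$ everywhere, $\psi'\ge\kappa$ on $[0,\operatorname{diam}W]$, and $\psi'\ge1-\eta$ on $[0,1/\eta]$.

**Proposition 2.** *Given $D$ and $\kappa$, there are $\eta,c,C>0$ such that $\Pr(L\ge t)+\Pr(R\ge t)\le Ce^{-ct}$ in every standard setting.*

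The rescaled sample is standard with $\kappa$ fixed and $\eta\to0$. So Proposition 2 implies Theorem 1, with finitely many small $n$ absorbed into $C$.

We will choose parameters in the order $A,\rho,\delta,\varepsilon,\eta$. Constants may depend on $D$, $\kappa$, and parameters already chosen.

### 4.1 LONG LOLLIPOPS HAVE MANY GOOD STEPS

**Lemma 1.** *$T$ is almost surely generic.*

*Proof.* A nonzero weighting $m$ with zero sums at all points cannot be supported on three points. Hence $m_{zz'}\ne0$ for some random point $z$. Fix all other points. As a function of $z$, the sum $\sum m_ed(e)$ is continuous, and analytic on the connected complement of a finite set. It is not differentiable at $z'$, so it is nonconstant and its zero set is null. There are countably many $m$. □

A *stretch* of $m$ steps is a sequence $y_0,\dots,y_m$ of consecutive terms of $v_0,\dots,v_L$ in which $y_0$ is fixed and the other points are random.

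**Lemma 2.** *For $0\le m\le n/2$, the probability that some stretch of $m$ steps has $\sum_i r_{y_i}^+\ge t$ is at most $C^{m+1}e^{-ct}$. For $1\le m\le n/2$, the probability that some such stretch belongs to a Borel set $E$ is at most*

$$C^m\sum_{y_0\text{ fixed}}\int\mathbf 1_E\,\exp\Big(-c\sum_i|y_i-y_{i-1}|\Big)\,dy_1\cdots dy_m.\tag{4}$$

*Proof.* Put $k_i=\lfloor r_{y_i}^+\rfloor$. The open Euclidean balls $B(y_i,k_i)$ are disjoint and contain no random points other than their centers. Since $k_i\le\operatorname{diam}W$, each meets $W$ in volume at least $ck_i$. Tightness gives

$$\kappa|y_i-y_{i-1}|\le k_{i-1}+k_i+2.$$

Take a union bound over the labels and the integers $k_i$. The labels and densities contribute at most $\kappa^{-m}$. The other $n-m\ge n/2$ points avoid the balls with probability at most $\exp(-2c_1\sum k_i)$, for some $c_1>0$.

One factor $\exp(-c_1\sum k_i)$ sums to at most $C^{m+1}$. The other gives the first claim, using $\sum k_i\ge t-m-1$. It gives the second claim by the displayed inequality. □

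For $1\le i<L$, call $v_i$ *regular* if $|v_{i\pm1}-v_i|\le A$ and the triangle $v_{i-1}v_iv_{i+1}$ has area at least $1/A$.

By compactness, the Euclidean triangle inequality for such triples has slack at least $4\rho$, for some $\rho=\rho(A)\in(0,1)$. For small $\eta$, Equation 2 gives $r_{v_i}\ge\rho$. Consequently,

$$\text{a regular point is at distance at least }\rho\text{ from every other point of }S.\tag{5}$$

Call $v_i$ *good* if it is regular and random, and no point of $T$ other than the endpoints lies within $\delta<1$ of the segment $[v_{i-1},v_i]$. A *block* is a set of five consecutive good points. Let $G$ be the number of blocks, allowing overlaps.

**Lemma 3.** *One can choose $A$ and $\delta$ so that $\Pr(L\ge3m+2,\ G<m/2-5)\le Ce^{-m}$ for all $m\ge1$.*

*Proof.* We may assume that $m$ is large. If $L\ge3m+2$, then $m\le n/3$ and there is a stretch of $m$ steps. Consider its interior points $y_1,\dots,y_{m-1}$.

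After normalization, the weight in Equation 4 is the law of a walk with i.i.d. increments. Regularity of $y_i$ depends on two consecutive increments. Since $D\ge2$, it fails with a probability $\xi(A)$ that tends to zero as $A\to\infty$. These events are independent for indices of equal parity. So the probability of at least $m/20$ irregular points is at most $C^m2^m\xi(A)^{m/40}$. Choose $A$ to make this at most $e^{-m}$.

By Equation 4 and a Chernoff bound, the stretch also has Euclidean length at most $Cm$, except with probability $e^{-m}$.

Suppose a stretch of at most this length has at least $m/20$ regular interior points that are not good. For each such $y_i$, the ball of radius $A+1+\sqrt D$ about the lattice point $\lfloor y_i\rfloor$ contains three distinct points of $T$, one within $\delta$ of the segment joining the others. By Equation 5, we can select $\lceil\beta m\rceil$ of these balls that are disjoint and contain no fixed point. Here $\beta>0$ does not depend on $\delta$.

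The length bound leaves at most $C^m$ possible sequences $(\lfloor y_i\rfloor)$, and each allows at most $2^m$ selections. For a given selection, a union bound over the labels of the triples gives probability at most $(C\delta)^{\lceil\beta m\rceil}$. Choose $\delta$ to make the total at most $e^{-m}$.

Outside these events, at most $m/10$ interior points are not good. Each destroys at most five of the $m-5$ possible blocks. □

### 4.2 CLOSING A LOLLIPOP WITH A TRIANGLE

Call $j$ a *cut* if $v_j,\dots,v_{j+3}$ are good, $j\equiv L\pmod2$, and $j\notin\{1,s-2,s\}$. Since $s\equiv L\pmod 2$, either $s\le j-2$ or $s\ge j+4$. Write

$$(v,w,w',w'',u)=(v_{j-1},v_j,v_{j+1},v_{j+2},v_{j+3}),\qquad w=v+\ell\theta,\quad|\theta|=1.$$

Then $\rho\le\ell\le A$ and $0\le r_v\le\ell-\rho$. For $b,b'\in W\cap B(w,\varepsilon)$, set $a_\tau=v+\tau\theta$ and

$$h(\tau)=d(v,a_\tau)-\tfrac12\big[d(a_\tau,b)+d(a_\tau,b')-d(b,b')\big].$$

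**Lemma 4.** *For sufficiently small $\varepsilon$ and $\eta$, the following hold for every cut and all such $b,b'$.*

*(i) The equation $h(\tau)=r_v$ has exactly one solution in $J=[\ell/4,\ell-\rho/4]$. It is interior to $J$, and $1\le h'(\tau)\le3$.*

*(ii) Let $a=a_\tau$, and obtain $T'$ from $T$ by replacing $w,w',w''$ with $a,b,b'$. If $T'$ is generic, its lollipop is the path $v_0,\dots,v_{j-1},a$ followed by the triangle $abb'$. The optimal covers of $T'$ and $T'\setminus\{o\}$ both contain the 2-cycles $v_{j+3}v_{j+4},\dots,v_{L-1}v_L$. The radii of the retained points extend to a packing tight on both covers.*

*Proof.* As $\varepsilon,\eta\to0$, the function $h$ converges to $2\tau-\ell$ in $C^1(J)$, uniformly over $\rho\le\ell\le A$. The limit takes the values $-\ell/2$ and $\ell-\rho/2$ at the endpoints. This proves (i). Note that $a\in W$ by convexity.

Give $a,b,b'$ the radii that make their triangle tight. The equation $h(\tau)=r_v$ says that $va$ is tight too. We check the packing inequalities against each retained point $z$.

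Since $r_b\le d(b,b')\le2\varepsilon$, taking $3\varepsilon\le\rho$ gives

$$r_z\le d(z,w)-\rho\le d(z,b)-r_b.$$

The same holds for $b'$.

For $a$, we have $r_z\le d(z,w)-r_w$ and $r_w-r_a=\psi(\ell)-\psi(\tau)$. It therefore suffices to prove, for $z\ne v$, that

$$d(z,w)-d(z,a)\le\psi(\ell)-\psi(\tau).\tag{6}$$

If $|z-a|\ge\tau$, this follows from concavity and $|z-w|\le|z-a|+\ell-\tau$.

Suppose instead that $|z-a|\le\tau$. Equality in that triangle inequality would put $z$ on $[v,a]$, whereas $z$ is at distance at least $\delta$ from $[v,w]$. By compactness, the slack is at least some $\gamma(A,\rho,\delta)>0$. The left side of Equation 6 is then at most $\ell-\tau-\gamma+A\eta$, and the right side is at least $\ell-\tau-A\eta$. Take $2A\eta\le\gamma$.

It remains to exhibit tight covers. Outside the old lollipop, keep the old common cover. Pair the points $v_{j+3},\dots,v_L$ consecutively; their number is even. Along $v_0,\dots,v_{j-1},a$, pair consecutive points, starting from $v_0$ for $T'$ and from $v_1$ for $T'\setminus\{o\}$. In one case $a$ is paired, and we add the 2-cycle $bb'$. In the other, $a$ is left over, and we add the triangle. Both covers are tight and hence optimal. □

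### 4.3 THE SWITCHING INEQUALITY

For $g\ge1$, let $N_g$ count the cuts $j$ for which $v_1,\dots,v_{j-2}$ contain at least $g$ blocks.

**Lemma 5.** $\mathrm EN_g\le C\Pr(G\ge g-C)$.

*Proof.* Let $\mathbf z\in W^n$ be the labelled random points, with law $\mu$. Let $\mathcal E$ consist of all $(\mathbf z,j,b,b')$ such that $j$ is counted by $N_g$ and $b,b'\in W\cap B(v_j,\varepsilon)$. Under $\mu$, counting measure in $j$, and Lebesgue measure in $b,b'$, this set has mass at least $c\,\mathrm EN_g$. Define

$$\Phi(\mathbf z,j,b,b')=(\mathbf z',w',w''),$$

where $\mathbf z'$ results from Lemma 4, with $a,b,b'$ inheriting the labels of $w,w',w''$. The densities of $\mu$ at $\mathbf z$ and $\mathbf z'$ differ by a factor of at most $\kappa^{-6}$.

**Jacobian.** Partition $\mathcal E$ according to $j$, $s$, and the sequence of labels on the lollipop. On each piece, solving the tightness equations gives

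$$r_v=\chi f(\ell)+(\text{terms not involving }w),\qquad f(t)=\psi(t)-\psi(|v+t\theta-w'|).$$

Here $\chi=1$ if $s\ge j+4$, and $\chi=1/2$ if $s\le j-2$.

By regularity of $w$, the point $w'$ is at distance at least $2/A^2$ from the line $vw$. Also, $|v+t\theta-w'|\le3A$ for $0\le t\le A$. For small $\eta$, it follows that

$$f'(t)\ge1-\eta-\sqrt{1-4/(9A^6)}\ge c\qquad(0\le t\le A).\tag{7}$$

Up to a permutation of coordinates, $\Phi$ only replaces $w$ by $a$. By the implicit function theorem, it is locally the restriction of a $C^1$ map. In polar coordinates about $v$, it sends $(\theta,\ell)$ to $(\theta,\tau)$. For fixed $v,\theta,b,b'$, the function $h$ does not involve $\ell$. So the absolute Jacobian determinant is

$$\Big(\frac\tau\ell\Big)^{D-1}\frac{\chi f'(\ell)}{h'(\tau)}\ge c.$$

**Multiplicity.** Fix an image $(\mathbf z',w',w'')$ with $T'$ generic; the other images form a null set. Its lollipop determines $j,v,a,\theta,r_v$ and the unordered pair $\{b,b'\}$. There are two ways to order this pair.

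The point $u$ is within $4A$ of $v$. By Equation 5, it is at distance at least $\rho$ from every other point of $T'\setminus\{o,a,b,b'\}$. Hence there are at most $C$ candidates for $u$.

We claim that $T'$ and $u$ determine the old radius $r_u$:

$$r_u=\min\{\tilde r_u:\ \tilde r\text{ is a packing of }T'\text{ tight on both optimal covers}\}.\tag{8}$$

The packing in Lemma 4 attains the value $r_u$. For any other such packing $\tilde r$, put $e_i=\tilde r_{v_i}-r_{v_i}$ at the retained points.

The 2-cycles in Lemma 4 give $e_{j+3}+e_{j+4}=0$, $e_{j+5}+e_{j+6}=0$, and so on. The other old tight edges give $e_{j+4}+e_{j+5}\le0$, and so on, as well as $e_L+e_s\le0$. Therefore

$$-e_{j+3}=e_{j+4}\le e_{j+6}\le\dots\le e_L\le-e_s.$$

If $s\le j-2$, then $v_s$ is on the new lollipop, where the radii are determined, so $e_s=0$. If $s\ge j+4$, then $e_s$ is one of the terms $e_{j+4},e_{j+6},\dots,e_L$, so $e_{j+4}\le-e_{j+4}$. In both cases $e_{j+3}\ge0$, proving Equation 8.

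Finally, tightness along $v,w,w',w'',u$ gives

$$f(\ell)=r_v-r_u-d(w',w'')+d(w'',u).$$

By Equation 7, this determines $\ell$, and hence $w$ and $\mathbf z$. Thus almost every image has at most $C$ preimages in all of $\mathcal E$.

**Image.** A good point among $v_1,\dots,v_{j-2}$ remains good unless it is within $A+1$ of one of the three new points. By Equation 5, at most $C$ good points are affected, so $G(\mathbf z')\ge g-C$. Moreover, $w'$ and $w''$ lie within $3A$ of $a$, which is determined by $\mathbf z'$. The image therefore has mass at most $C\Pr(G\ge g-C)$.

The area formula, summed over the pieces, completes the proof. □

*Proof of Proposition 2.* List the blocks in order. From the $(g+6)$th onward, a block starting at index $i$ has at least $g$ blocks within $v_1,\dots,v_{i-2}$. One of $i,i+1$ has the parity of $L$, and is a cut unless it is one of the three excluded indices. Each index arises from at most two blocks. Hence $N_g\ge(G-g-C)/2$.

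Lemma 5 now gives, with one constant $C_0$ and for all $g\ge1$ and $t>0$,

$$\frac t2\Pr(G\ge g+C_0+t)\le C_0\Pr(G\ge g-C_0).$$

Taking $t=4C_0$ and iterating shows that $G$ has an exponential tail. By Lemma 3, so does $L$.

For the reach, $R\le(2/\kappa)\sum_i r_{v_i}^+$. If $L\le m\le n/2$, the path splits into at most three stretches of at most $m$ steps. Lemma 2 yields

$$\Pr(R\ge t)\le Ce^{-cm}+(m+1)C^{m+1}e^{-ct}.$$

Only $t\le\operatorname{diam}W\le Cn$ matters, so we may take $m=\lfloor c't\rfloor$ with $c'$ small. □

### 4.4 CONSEQUENCES

We keep the rescaled coordinates and take $n$ large.

*Proof of Theorem 3.* Let $W_t=\{z\in W:|z-o|_\infty\le t\}$. We may assume that $t$ is large and $W_t\ne W$. Then $W_t$ has volume at least $t$, so it contains a sample point except with probability $e^{-ct}$.

Insert the points outside $W_t$ in increasing order of sup-distance from $o$. Inserting $y$ at sup-distance $\tau$ can change the cycle through $o$ only if the lollipop of $y$ contains $o$. Its reach is then at least $\tau$.

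Condition on $y$. The box $W_\tau$ has sides at least $1$ and volume at least $\tau$. Except with probability $Ce^{-c\tau}$, the number of other sample points in it is between half and twice $n\int_{W_\tau}p$. Given such a number, those points and the fixed points $y,o$ form a standard setting with parameter $\kappa/2$.

By Proposition 2, the insertion changes the cycle with probability at most $Ce^{-c\tau}$. Summing over the inserted points gives

$$C\int_{|y-o|_\infty>t}e^{-c|y-o|_\infty}\,dy\le Ce^{-ct}.\qquad□$$

For the lower bounds, we construct configurations that force a given cycle.

**Lemma 6.** *Let $k=2$ or let $k\ge3$ be odd. For any cube of side $Ck$ in $W$, there is an event, depending only on the points in that cube, that forces a $k$-cycle in the optimal cover of any generic configuration. For a Poisson process of intensity $np$, its probability is at least $e^{-Ck}$.*

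*Proof.* For odd $k$, start with a regular planar $k$-gon of side $1$, and fix a small absolute constant $\alpha$. We place points $y_0,\dots,y_{k-1}$ near its vertices. Each even-indexed point lies within $\alpha/20$ of its vertex. Each odd-indexed point lies within $\alpha/20$ of its vertex displaced by $\pm\alpha$ along the tangent to the circumcircle.

The displacement contributes $\pm2\alpha\cos(\pi/k)+O(\alpha^2)$ to the difference of the two adjacent Euclidean side lengths. So for small $\alpha$ and large $n$, the quantity

$$\Delta_i=d(y_{2i},y_{2i+1})-d(y_{2i+1},y_{2i+2})$$

has the chosen sign and absolute value at most $3\alpha$. Choose the signs successively so that all partial sums of the $\Delta_i$ stay in $[-3\alpha,3\alpha]$. The admissible positions have volume at least $c^k$.

The radii making this polygon tight satisfy $r_{y_0}-r_{y_{2j}}=\sum_{i<j}\Delta_i$ and $r_{y_0}+r_{y_{k-1}}=d(y_0,y_{k-1})$. All radii are therefore $1/2+O(\alpha)$, uniformly in $k$. Nonadjacent vertices of the original polygon are more than $1.6$ apart, so these radii form a packing.

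For $k=2$, simply put one point within $\alpha/20$ of each end of a unit segment, and give them equal tight radii.

Now divide space into grid cells of diameter $1$. Call a cell *inner* if it is within $2+1/\kappa$ of an original vertex. Call a non-inner cell a *wall* if it touches an inner cell. Require that the inner cells contain only the $y_i$, and that every wall contain at least two points. There are $O(k)$ cells involved, so the whole event has probability at least $e^{-Ck}$.

Give the remaining points a nonnegative packing tight on their own optimal cover. For any such point $z$, the segment from $y_i$ to $z$ meets the closure of a wall at distance at least $1+1/\kappa$ from $y_i$. That wall contains a point $z'\ne z$, and $|z-z'|\le|z-y_i|-1/\kappa$. Thus

$$d(z,y_i)\ge d(z,z')+1\ge r_z+r_{y_i}.$$

The two packings combine, certifying an optimal cover that contains the polygon. □

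For $k\le c\log n$, the box $W$ contains at least $cn/k^D$ disjoint cubes of the required size. Their events are independent for the Poisson process. Conditioning on exactly $n$ points increases probabilities by at most $C\sqrt n$. A Chernoff bound therefore shows, for our sample, that

$$\text{with probability tending to one, at least }ne^{-Ck}\text{ of these events occur.}\tag{9}$$

*Proof of Theorem 2.* The cycle through $z_1$ lies in the lollipop formed by inserting $z_1$ last. This proves (a), and shows that the length is $2$ or odd. A union bound gives the upper bound in (c), and Equation 9 gives the lower bound.

For (b), let $\nu_t$ be the law of the Euclidean cycle length through the origin, when the origin is added to a unit Poisson process on $[-t,t]^D$. Set the length to $1$ if there is no other point.

Condition on the original position of $z_1$ being an interior Lebesgue point $z$ of the original density $p$. In the rescaled window of radius $t$, the other points converge in total variation to a Poisson process of intensity $p(z)$. The rescaled distance converges locally uniformly to the Euclidean one, for which the optimum is almost surely unique. So the law of the cycle length computed in the window converges to $\nu_{tp(z)^{1/D}}$.

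Let $\lambda_{n,z}$ be the conditional law of the true cycle length. Theorem 3 gives

$$\limsup_{n\to\infty}\big\|\lambda_{n,z}-\nu_{tp(z)^{1/D}}\big\|_{\mathrm{TV}}\le Ce^{-ct}.$$

The case $p\equiv1$ shows that $\nu_t$ is Cauchy as $t\to\infty$. Its limit $(q_k)$ depends only on $D$. For general $p$, it follows that $\lambda_{n,z}\to(q_k)$ for almost every $z$. Thus the expected fraction of points on $k$-cycles tends to $q_k$.

An insertion changes the number of such points by at most $L+1$. By Theorem 1 and the Efron–Stein inequality, this number has variance $O(n)$, which gives convergence in probability. The bounds on $q_k$ follow from (a) and Equation 9. □

*Proof of Theorem 4.* Let $V$ be the variance of the rescaled cost. Equation 3, Proposition 2, and the Efron–Stein inequality give $V\le Cn$.

For the lower bound, use the events of Lemma 6 with $k=2$. Condition on which events occur, on the labels in the enclosed pairs, and on all other points. The enclosed points are then independent, with densities comparable to uniform on their small balls. The cost is a constant plus twice the sum of the distances within the pairs. Each distance has variance at least $c$, so Equation 9 gives $V\ge cn$. Undoing the scaling proves the variance bounds.

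We use the following consequence of Lachièze-Rey, Schulte, and Yukich (2019; Theorem 3.2 of the arXiv version, with $p=1$). Let $\mathcal Z_m$ be $m$ i.i.d. points with law $Q$, and put $\nabla_yF(S)=F(S\cup\{y\})-F(S)$. Suppose $F(\mathcal Z_n)$ has finite positive variance $V$, with $n\ge3$, and

$$\mathrm E\,|\nabla_yF(\mathcal Z_{n-1-|\mathcal A|}\cup\mathcal A)|^5\le K\qquad\text{for all }y\text{ and }|\mathcal A|\le2.$$

Define

$$I=\sup_y\int\sup_{|\mathcal A|\le1}\Pr\big(\nabla_y\nabla_{y'}F(\mathcal Z_{n-2-|\mathcal A|}\cup\mathcal A)\ne0\big)^{1/10}\,Q(dy').$$

Then the Kolmogorov distance of the standardized $F(\mathcal Z_n)$ from the standard normal law is at most

$$C_K\left(\frac{n\sqrt I+n^{3/2}I+\sqrt n}{V}+\frac n{V^{3/2}}+\frac{n^{3/2}}{V^2}\right).\tag{10}$$

The moment condition follows from Equation 3 and Proposition 2, since at most three points are fixed.

To bound $I$, let $M(S)$ be the vector of edge multiplicities of the optimal cover. Then

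$$\nabla_yM(S\cup\{y'\})-\nabla_yM(S)=\nabla_{y'}M(S\cup\{y\})-\nabla_{y'}M(S).$$

If all four lollipops have reach less than $|y-y'|/2$, the two sides are supported in disjoint balls. Both sides then vanish, and so does $\nabla_y\nabla_{y'}F(S)$. By Proposition 2, this fails with probability at most $Ce^{-c|y-y'|}$. This estimate and the moment bound extend to coincident fixed points, by continuity of $F$ and Fatou's lemma.

The rescaled density is at most $C/n$, so $I\le C/n$. Equation 10 is therefore $O(n^{-1/2})$. □

## 5 DISCUSSION

Doran et al. (2014) exclude fixed points and place no other restriction on the cycles. This makes Equation 1 an ordinary assignment problem. Our analysis shows that it also makes the solution local, because triangles absorb the parity defects that a perfect matching must carry across the sample.

The results concern the permutation, and do not by themselves establish that the test is calibrated. The dimension and bandwidth are fixed, so the data-dependent median heuristic is not covered. Our constants are not explicit, and we make no claim about the practical speed of Algorithm 1. It would be interesting to compute the probabilities $q_k$, and to determine how the decay rate in Theorem 1 depends on $D$.

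## 6 CONCLUSION

We have described the minimum-cost derangement of a random sample in every dimension $D\ge2$. Its cycle lengths have a universal limiting law with exponential tails, and its longest cycle is logarithmic. With high probability, every cycle can be found from a window of logarithmic radius, measured in typical point spacings. The total distortion is asymptotically normal with error $O(n^{-1/2})$.
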